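# A Finite-Time Analysis of Self-Sparring for Multi-dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Sparring plays dueling and multi-dueling bandits by running Thompson sampling against itself, with one Beta posterior per arm. Sui et al. [2017] stated an asymptotic regret rate under an approximate linearity condition and left a finite-time guarantee open. We prove such a guarantee for all-pairs feedback and the default learning rate, assuming only a Condorcet winner. The bound is a logarithmic term with an explicit constant, plus a horizon-free term that is polynomial in the problem parameters. Under strong stochastic transitivity we prove a matching lower bound, so Self-Sparring is asymptotically optimal for any number of arms per round. We also show that every learning rate above the default can cause polynomial regret.

## 1 Introduction

In a dueling bandit problem, a learner selects two of $K$ arms in each round and sees only which one wins a noisy comparison [Yue et al., 2012]. In the multi-dueling bandit problem (MDB) it selects $m\ge2$ arms and sees comparisons among them [Brost et al., 2016; Sui et al., 2017]. A search engine faces this problem when it merges the output of several rankers and infers preferences from clicks.

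Self-Sparring [Sui et al., 2017] is one of the simplest algorithms for the MDB. It records how often each arm has won and lost, forgets who the opponents were, and chooses the $m$ arms by independent Thompson draws. Its authors argue that the draws converge to the best arm, and that the problem resembles an ordinary bandit after some unspecified time. They ask for a finite-time analysis. Convergence alone cannot provide one, because rare runs that converge late may dominate the expected regret.

We approach the question through bandits with clustered arms. Carlsson et al. [2021] pool all rewards from a cluster in one Beta posterior. The pooled rewards drift, and they handle the drift by comparing the cluster with a stationary arm. An arm of Self-Sparring is such a cluster, whose members are its possible duels. These clusters never have the separation that Carlsson et al. assume, so most of our work goes into finding a substitute for it.

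**Our Contributions.** For every preference matrix with a Condorcet winner and every horizon $T$, we bound the expected regret of Self-Sparring by
$$
\frac{1+\epsilon}{m-1}\sum_{i\ne1}\frac{\Delta_i\log T}{\mathrm{kl}(\frac12-\Delta_i,\frac12)}+\mathrm{poly}\Big(K,m,\frac1\Delta,\frac1\epsilon\Big).
$$
Here $\Delta_i$ is the winner's advantage over arm $i$ and $\Delta$ is the smallest advantage. The other arms may have ties and cycles. We show that the leading constant is optimal under strong stochastic transitivity. To our knowledge, no algorithm was known to attain the optimal constant in this model for $m>2$. We also show that the expected number of rounds without the winner stays bounded, and that the logarithmic guarantee fails for every learning rate above one.

## 2 Stochastic Multi-dueling Bandit

There are $K\ge2$ arms, and arm $i$ beats arm $j$ with unknown probability $P_{ij}=1-P_{ji}$. In round $t$ the learner fills $m$ slots with arms $I_{t,1},\dots,I_{t,m}$, with repetition allowed. Every pair of slots plays an independent duel, and all results are observed. The case $m=2$ is the dueling bandit.

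**Assumption 1 (Condorcet Winner).** *For all $i\neq1$, $\Delta_i:=P_{1i}-\frac12>0$.*

The learner does not know which arm is arm 1. Let $\Delta_1=0$ and $\Delta=\min_{i\ne1}\Delta_i$. As in Sui et al. [2017], the regret is $R_T=\sum_{t\le T}\sum_{s\le m}\Delta_{I_{t,s}}$. We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence.

### 2.1 Thompson Sampling for MDB

Algorithm 1 is the independent-arms version of Self-Sparring. Until Section 3 we use the default learning rate $\eta=1$.

> **Algorithm 1: Self-Sparring**
>
> Set $S_i=F_i=0$ for all arms. In each round:
> 1. For each slot, independently sample $\theta_i\sim\mathrm{Beta}(1+\eta S_i,1+\eta F_i)$ for all $i$, and give the slot to $\arg\max_i\theta_i$.
> 2. For each pair of slots, add one to $S$ of the winning arm and one to $F$ of the losing arm.

An arm that duels itself receives one win and one loss. We write $N_i(t)=S_i(t)+F_i(t)$ for the count of arm $i$ after $t$ rounds.

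Regard the duel $(i,j)$ as a Bernoulli arm with mean $P_{ij}$, and let $C_i=\{(i,j):j\le K\}$. Then $S_i$ and $F_i$ are the counts that the two-level algorithm of Carlsson et al. [2021] keeps for the cluster $C_i$. Their strong dominance condition would require every member of $C_1$ to have a larger mean than every member of $C_i$. This always fails, since $P_{11}=P_{ii}=\frac12$.

### 2.2 Regret Analysis Self-Sparring

Below, $c$ and $C$ denote positive absolute constants whose values may change. Let
$$
\ell=(Km/\Delta)^{10}\log T,\qquad T_0=\lceil(Km/\Delta)^{C_0}\rceil,
$$
where $C_0$ is a sufficiently large absolute constant. All proofs are in Appendix A.

Half of the comparison argument survives without separation. Self-duels only pull the record of arm 1 towards $\frac12$, and its other duels dominate a stationary arm with mean $\frac12+\Delta$. Since every win is also a loss, the other arms cannot stay far above $\frac12$ while being played. These facts give the winner a large share of the slots.

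**Lemma 1.** *There is an absolute constant $a$ such that, for $T\ge T_0$,*
$$
\Pr\big(N_1(T)<T/\ell^{a}\big)\le \ell^{C}\,T^{-1-2\Delta^2}.
$$

For a sub-optimal arm, the natural stationary comparison is its sequence of duels against arm 1. Its pooled record departs from that sequence only in *crowded* rounds, in which at least two slots hold sub-optimal arms. Let $W(t)$ be the number of crowded rounds among the first $t$, and let $n(t)=\sum_{i\ne1}N_i(t)$.

**Lemma 2.** *Let $\gamma=10^{-6}\Delta^2/m^2$ and $\beta=2KT^{-1/800}$. For $T\ge T_0$,*
$$
\mathbb E[W(2T)-W(T)]\le \ell^{C}T^{-\gamma}+m^2\beta\,\mathbb E[n(2T)].
$$

The danger is that several sub-optimal arms revive together and collect wins from each other. This might cost order $T$ rounds, so its probability must be below $1/T$. We show that arms with many observations do not revive. Arms with few observations wake at nearly independent times, so two of them meet with probability about $1/T$. A harmful meeting requires a further unlikely event, which supplies the factor $T^{-\gamma}$.

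Summing over dyadic blocks shows that the total drift is bounded.

**Theorem 3.** *Under Assumption 1, $\mathbb E[W(\infty)]\le(Km/\Delta)^C$.*

The stationary comparison now applies to every arm, and we obtain the main result.

**Theorem 4.** *Under Assumption 1, for all $T\ge1$ and $\epsilon\in(0,1]$, Self-Sparring satisfies*
$$
\mathbb E[R_T]\le\frac{1+\epsilon}{m-1}\sum_{i\ne1}\frac{\Delta_i}{\mathrm{kl}(P_{i1},\frac12)}\log T+\Big(\frac{Km}{\epsilon\Delta}\Big)^{C}.
$$

**Preferences and Regret.** The bound does not depend on the preferences among sub-optimal arms. Its leading term decreases with $m$, although regret is summed over all slots, because one exploratory slot buys $m-1$ duels against the winner. A round without arm 1 is crowded, so Theorem 3 also bounds the weak regret uniformly in $T$. The exponent $C$ given by our proof is very large, and we have not tried to optimize it.

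### 2.3 Lower Bounds for MDB

Call a policy *consistent* if $\mathbb E[R_T]=o(T^b)$ for every $b>0$ and every matrix with a Condorcet winner. The change of measure of Lai and Robbins [1985], with the alternatives that Komiyama et al. [2015] use for $m=2$, gives the following bound.

**Theorem 5.** *Under Assumption 1, every consistent policy satisfies*
$$
\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\ge\frac1{m-1}\sum_{i\ne1}\frac{\Delta_i}{\mathrm{kl}(\min_jP_{ij},\frac12)}.
$$

Theorems 4 and 5 match whenever $P_{i1}=\min_jP_{ij}$ for all $i\neq1$, meaning that the winner is every arm's hardest opponent. This holds under strong stochastic transitivity. In particular, it holds for utility models with an increasing link and under the approximate linearity condition of Sui et al. [2017]. On these instances, keeping $2K$ counters in place of all pairwise records loses nothing in the leading term.

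## 3 Self-Sparring with Larger Learning Rates

Sui et al. [2017] state their asymptotic rate without restricting $\eta$, and they use $\eta=3.5$ in their experiments with $m=2$. For expected regret, a restriction is necessary.

**Theorem 6.** *Let $K=m=2$, $\eta>1$ and $0<b<1-1/\eta$. There is a $\Delta>0$ for which Algorithm 1 has $\mathbb E[R_T]=\Omega(T^b)$.*

Thus $\eta=1$ is the largest learning rate that gives logarithmic expected regret on all instances. With $\eta=3.5$, the regret exponent can be arbitrarily close to $5/7$.

## 4 Related Work

The closest work is Sui et al. [2017], which introduces Self-Sparring and states an asymptotic rate of $O(K\log T/\Delta)$ under approximate linearity. The algorithm descends from Sparring [Ailon et al., 2014], where two separate bandit learners play each other. Logarithmic regret for Sparring with Tsallis-INF learners was proved by Zimmert and Seldin [2021] for utility-based preferences and by Saha and Gaillard [2022] for a Condorcet winner. Those proofs rely on adversarial guarantees and do not give the optimal constant. Our proof of Theorem 3 ends with a self-bounding step in their spirit.

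For $m=2$, the RMED1 algorithm of Komiyama et al. [2015] already attains the leading constant of Theorem 4. They also determine the optimal constant when the winner is not the hardest opponent. RMED1 and Double Thompson Sampling [Wu and Liu, 2016] keep statistics for every pair, so their observations do not drift. Bounded weak regret is achieved by dedicated algorithms [Chen and Frazier, 2017], and Wang and Ding [2026] treat weak and strong regret in a common framework.

For $m>2$, Du et al. [2020] prove logarithmic regret for a confidence-bound algorithm, without a matching constant. Winner and ranking feedback are studied by Saha and Gopalan [2019] and Agarwal et al. [2020], and best-of-both-worlds guarantees by Akash et al. [2026].

We take from Carlsson et al. [2021] the idea of analyzing a pooled posterior by comparison with a stationary arm. Lemma 1 plays the role of Proposition 1 in Kaufmann et al. [2012]. The last step of Theorem 4 is the threshold argument of Agrawal and Goyal [2017].

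## 5 Conclusions

Treating the arms of Self-Sparring as clusters of duels leads to a finite-time regret bound for every matrix with a Condorcet winner. The bound is asymptotically optimal under strong stochastic transitivity. It remains to find the true order of the additive term, and to treat winner-only feedback and the kernelized version of the algorithm.

## A Proofs

### A.1 Preliminaries

Time $t$ refers to the state after $t$ rounds, which is used in round $t+1$. Define
$$
D_i=S_i-F_i,\qquad \hat\mu_i=D_i/N_i,\qquad \phi_i=2\theta_i-1,
$$
with $0/0=0$. From now on, "sample" refers to $\phi_i$. Let $p_i(t)$ be the conditional probability that a given slot of round $t+1$ goes to arm $i$. Let $V(t)$ count the duels between arm 1 and other arms. A round adds at most $m^2$ to $\sum_iN_i$, and
$$
\sum_iD_i=0,\qquad n\le V+m^2W. \tag{1}
$$

We write $X\lesssim Y$ for $X\le\ell^CY$. The proofs of Lemmas 1 and 2 use finitely many inequalities of the form $\ell^C\le T^c$ or $\log T\ge C$. We take $C_0$ large enough that all of them hold for $T\ge T_0$.

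**Lemma 7.** *Let $\theta\sim\mathrm{Beta}(1+S,1+F)$, define $N,D,\hat\mu,\phi$ as above, and let $f$ be the density of $\phi$.*

*(a) For $y\ge S/N$, $\Pr(\theta>y)\le e^{-N\mathrm{kl}(S/N,y)}$. For $r\geq0$, $\Pr(\pm(\phi-\hat\mu)>r)\le e^{-Nr^2/2}$.*

*(b) For $|v|\le\frac12$, $f(v)\ge c\sqrt{N+1}\,e^{-N\mathrm{kl}(S/N,(1+v)/2)}$ and $|(\log f)'(v)|\le2N$.*

*(c) For $|v|\le\frac14$, $\Pr(\phi>v)\ge ce^{-4N(v-\hat\mu)_+^2}$ and $\Pr(\phi<v)\ge ce^{-4N(\hat\mu-v)_+^2}$.*

*(d) For $0<\rho\le\frac1{8(N+1)}$, $\Pr(|\phi|\le\rho)\le C\rho(N+1)\Pr(\phi>\rho)$.*

*Proof.* The case $N=0$ is immediate, so let $N\ge1$.

(a) We have $\Pr(\theta>y)=\Pr(\mathrm{Bin}(N+1,y)\le S)\le\Pr(\mathrm{Bin}(N,y)\le S)$. Apply the Chernoff bound, Pinsker's inequality and symmetry.

(b) With $y=(1+v)/2$,
$$
f(v)=\tfrac{N+1}2\Pr\big(\mathrm{Bin}(N,S/N)=S\big)\,e^{-N\mathrm{kl}(S/N,y)}.
$$
This binomial has mode $S$ and variance at most $N/4$, so Chebyshev's inequality gives its mode a mass of at least $c/\sqrt{N+1}$. Also $(\log f)'(v)=S/(1+v)-F/(1-v)$.

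(c) By (b) and $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, we have $f(u)\ge c\sqrt{N+1}\,e^{-2N(u-\hat\mu)^2}$ for $|u|\le\frac12$. If $\hat\mu\le v+2/N$, integrate over $[v,v+1/(4\sqrt{N+1})]$. Otherwise turn wins into losses until $\hat\mu\in(v,v+2/N]$, which makes $\phi$ stochastically smaller. The second bound is symmetric.

(d) By (b), $f$ varies by a factor of at most $e$ on $[-\rho,\rho+\frac1{8(N+1)}]$. ∎

Fix $T\ge T_0$. Let $\mathcal G$ be the event that the following hold during the first $2T$ rounds.

- **(G1)** Every sample satisfies $|N_i\phi_i-D_i|\le\sqrt{N_i\ell}$.
- **(G2)** For each $i\neq1$, any $k$ consecutive results ($\pm1$) of arm $i$ against arm 1 sum to at most $-\Delta k+\ell/K$.
- **(G3)** Take any of the $O(K)$ sequences of events counted below, with conditional probabilities $\pi_t$. On every interval of rounds, the number $Z$ of occurrences satisfies $\frac12\sum\pi_t-\ell\le Z\le2\sum\pi_t+\ell$.

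We have $\Pr(\mathcal G^c)\le T^{-2}$. For (G1), use Lemma 7(a). For (G2), a result $\xi$ against arm 1 satisfies $\mathbb Ee^{\Delta(\xi+\Delta)}\le1$ by Hoeffding's lemma. For (G3), both $e^{Z-2\sum\pi_t}$ and $e^{\frac12\sum\pi_t-Z}$ are supermartingales. In the last two cases, apply Ville's inequality and a union bound over starting points.

**Lemma 8.** *On $\mathcal G$, at all times up to $2T$ and for all $i$,*
$$
D_i\ge-\ell\sqrt{N_i},\qquad |D_i|\lesssim\sqrt T,\qquad V\lesssim1+\sqrt n .
$$
*Moreover, $D_1(t)\ge D_1(s)-\ell$ for $s\le t\le 2T$, and*
$$
\sum_{t<2T}p_1(t)(1-p_1(t))\lesssim\sqrt T. \tag{2}
$$

*Proof.* Suppose $D_i<-K\sqrt{N_i\ell}$. Then $\phi_i<-\sqrt{\ell/N_i}$ by (G1), and by (1) some arm $j$ has $D_j>\sqrt{N_i\ell}$. If $N_j\le N_i$, then $\phi_j>0$. If $N_j>N_i$, then $\phi_j>-\sqrt{\ell/N_i}$. In both cases arm $i$ receives no slot.

Hence $D_i\ge-K\sqrt{N_i\ell}-m^2$ at all times, which gives the first claim. The second follows from (1). Summing (G2) over $i$ gives
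$$
D_1(t)-D_1(s)\ge\Delta\,(V(t)-V(s))-\ell .
$$
This bounds the drop in $D_1$. It also bounds $V$, since $D_1=-\sum_{i\ne1}D_i\le K\ell\sqrt n$. For (2), apply (G3) to the event that slot 1 holds arm 1 and slot 2 does not. ∎

### A.2 Lemma 1

**Comparison with a stationary arm.** Define
$$
H(N,D)=\sup_{\lambda\ge0}\,(-\lambda D-N\log\cosh\lambda).
$$
This equals $N\mathrm{kl}(S/N,\frac12)$ if $D<0$ and zero otherwise. It is non-increasing in both arguments.

Couple the duels of arm 1 against other arms with independent coins of bias $p=\frac12+\Delta$, so that arm 1 wins whenever the coin shows heads. Let $w_k$ be the number of heads among the first $k$ coins. At any time, with $k=V\le N_1$,
$$
H(N_1,D_1)\le H(k,2w_k-k).
$$
For $u\le\frac12$,
$$
\mathrm{kl}(u,p)\ge\mathrm{kl}(u,\tfrac12)+\mathrm{kl}(\tfrac12,p)\ge(1+2\Delta^2)\,\mathrm{kl}(u,\tfrac12).
$$
The Chernoff bound therefore gives $\Pr(H(k,2w_k-k)>x)\le e^{-(1+2\Delta^2)x}$. Take $x=\log(T/\ell^5)$ and sum over $k<\ell^2$. Outside an event of probability $\lesssim T^{-1-2\Delta^2}$,
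$$
e^{-H(N_1,D_1)}\ge\ell^5/T\quad\text{whenever }N_1<\ell^2. \tag{3}
$$
Assume (3) and $\mathcal G$ for the rest of the proof.

**Open rounds.** By Lemma 8 and (G1), there is a deterministic $0<h\lesssim T^{-1/2}$ such that every arm with $N_i\ge T/(4K)$ has all its samples below $h$. Call a round *open* if $\max_{i\ne1}\phi_i\le h$ in slot 1. In any other round, slot 1 goes to an arm with $N_i<T/(4K)$. Hence at least $T/2$ of the first $T$ rounds are open.

Condition on the past and on the other arms' samples. In an open round, arm 1 takes slot 1 with probability at least $\pi=\Pr(\phi_1>h)$. While $N_1\le h^{-2}$, there are two cases.

- If $D_1\ge0$ or $N_1\ge\ell^2$, then $D_1\ge-\sqrt{N_1}$ by Lemma 8. Lemma 7(c) gives $\pi\ge c$.
- Otherwise, integrate Lemma 7(b) over $[h,\ell^{-2}]$ and use (3). This gives $\pi\ge c\ell^{-2}e^{-H(N_1,D_1)}\ge c\ell^3/T$.

By (G3), $N_1$ reaches $\ell^2$ within the first $T/4$ open rounds. After another $T/4$ open rounds it is at least $\min\{h^{-2},cT\}\gtrsim T$. ∎

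### A.3 Lemma 2

Put $\rho=T^{-1/3}$.

**Step 1: reaching a quiet state.** Call a time $t<T$ *quiet* if

1. $N_1\ge T/(2\ell^a)$ and $|\hat\mu_1|\le\rho/2$;
2. $1-p_1\le T^{-1/3}$;
3. $p_i\le\ell^{a+7}/T$ for every arm with $N_i<\ell^4$.

Suppose that $\mathcal G$ holds and $N_1(T)\ge T/\ell^a$. By Lemma 8, the first part of condition 1 implies the second. Arm 1 appears in at least $T/(3m^2\ell^a)$ of the first $T$ rounds that start under condition 1. By (G3), the sum of $p_1(t)$ over times $t<T$ satisfying condition 1 is at least $T/\ell^{a+1}$.

By (2), times violating condition 2 contribute $\lesssim T^{5/6}$ to this sum. By (G3), $\sum_tp_i\mathbf 1\{N_i<\ell^4\}\le3\ell^4$ for each $i$, so at most $T/\ell^{a+2}$ times violate condition 3. A quiet time therefore exists.

Let $\sigma$ be the first quiet time. By Lemma 1, it exists except with probability $\lesssim T^{-1-\gamma}$. If it does not exist, all counts defined below are zero. On $\mathcal G$, from time $\sigma$ to $2T$, we have $|\hat\mu_1|\le\rho/2$ and all samples of arm 1 lie in $[-\rho,\rho]$. At such states, and always at time $\sigma$, Lemma 7(a) gives
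$$
\Pr(|\phi_1|>\rho)\le1/T. \tag{4}
$$

Call an arm $i\ne1$ *small* if $N_i(\sigma)<\ell^4$, and *large* otherwise. These labels stay fixed. At time $\sigma$, a small arm satisfies
$$
p_i\ge\Pr(\phi_i>\rho)\Pr\big(\max_{j\ne i}\phi_j\le\rho\big)\ge\tfrac12\Pr(\phi_i>\rho),
$$
by condition 2 and (4). Condition 3 and Lemma 7(d) then give
$$
\Pr(\phi_i\ge-\rho)\lesssim1/T\quad\text{at time }\sigma. \tag{5}
$$

For a large arm define
$$
z_i=\frac{\hat\mu_1-\hat\mu_i}{N_1^{-1/2}+N_i^{-1/2}},\qquad z^*=\tfrac1{10}\sqrt{\log T}.
$$
Compare both $\phi_i$ and $\phi_1$ with the threshold $\hat\mu_1-(z_i)_+N_1^{-1/2}$. Lemma 7(a) and (c) give
$$
z_i\ge z^*/2\ \Longrightarrow\ \Pr(\phi_i>\phi_1)\le2e^{-z_i^2/2}\le2T^{-1/800}, \tag{6}
$$
$$
z_i\le z^*\text{ and condition 1}\ \Longrightarrow\ 1-p_1\ge ce^{-8(z^*)^2}\ge T^{-1/10}. \tag{7}
$$
In particular, $z_i(\sigma)>z^*$.

Let $\tau$ be the first time after $\sigma$ at which a large arm has $z_i<z^*/2$ or a small arm has $N_i>\ell^{10}$, capped at $2T$. At most $2K\ell^{10}$ rounds in $(\sigma,\tau]$ contain a small arm. Let $X$ be the number of these rounds that are crowded. Let $Q\le X$ be the number that contain two different small arms.

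**Step 2: on $\mathcal G$, if $Q\le\ell$ then $\tau=2T$.** All rounds in this step lie in $(\sigma,\tau]$. Let $p_{\rm sm}$ and $p_{\rm la}$ be the sums of $p_i$ over small and large arms. By (6), $p_{\rm la}\le\beta$. By (G3), $\sum_{\sigma\le t<\tau}p_{\rm sm}(t)\lesssim1$.

Call a round *busy* if it starts with $p_{\rm sm}>1/\ell$. There are $\lesssim1$ busy rounds, and the other rounds start with $p_1\ge1-2/\ell$. Consider the event that a round contains a large arm and either is busy or contains a small arm. Its conditional probabilities sum to $\lesssim\beta$. By (G3), it occurs at most $2\ell$ times.

*Large arms.* Suppose $z_i(\tau)<z^*/2$, and let $s\in[\sigma,\tau)$ be the last time with $z_i(s)>z^*$. By (7), (2) and the bound on busy rounds, $\tau-s\lesssim T^{3/5}$. Lemma 8 and $N_1\gtrsim T$ then give
$$
\hat\mu_1(\tau)\ge\hat\mu_1(s)-\ell^CT^{-9/10}\ge\hat\mu_1(s)-N_1(s)^{-1/2}. \tag{8}
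$$

During $(s,\tau]$, let arm $i$ play $k$ duels against arm 1 and $w$ other duels. Let $\Sigma$ be the sum of $p_i$ over the non-busy rounds of this interval. By (G3), $k\ge\Sigma/4-\ell$, and at most $4m^2\Sigma/\ell+\ell$ non-busy crowded rounds contain $i$. Adding the busy rounds,
$$
w\le m^2\big(16m^2(k+\ell)/\ell+3\ell\big)\le\Delta k/10+4m^2\ell .
$$

Put $r=N_1(s)^{-1/2}+N_i(s)^{-1/2}$ and $u=\hat\mu_1(s)-z^*r$. Then $|u|\le\Delta/2$, and $D_i-uN_i$ is negative at time $s$. By (G2), it increases during $(s,\tau]$ by at most
$$
(-\Delta k+\ell+w)+\tfrac\Delta2(k+2w)\le9m^2\ell\le\sqrt{N_i(s)} .
$$
So $\hat\mu_i(\tau)\le u+N_i(s)^{-1/2}$. With (8), we get $\hat\mu_1(\tau)-\hat\mu_i(\tau)\ge(z^*-1)r$. Counts only increase, so $z_i(\tau)\ge z^*-1>z^*/2$. This is a contradiction.

*Small arms.* A small arm $i$ plays at most $m^2(Q+2\ell)\le3m^2\ell$ duels against arms other than arm 1 and itself. If it has played $k$ duels against arm 1 since $\sigma$, then Lemma 8 and (G2) give
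$$
-2\ell^6\le-\ell\sqrt{N_i}\le D_i\le2\ell^4-\Delta k .
$$
Hence it plays at most $\ell^7$ duels against other arms in total.

Once $N_i\ge4\ell^8$, we have $D_i\le\sqrt{N_i}$, and Lemma 7(c) gives $1-p_i\ge\Pr(\phi_i<0<\phi_1)\ge c$. When $1-p_i\ge c$, arm $i$ appears with probability at most $mp_i$ and meets another arm with probability at least $cp_i$. By (G3), it appears in at most $Cm\ell^7$ such rounds. Thus
$$
N_i(\tau)\le4\ell^8+m^2+Cm^3\ell^7<\ell^{10}.
$$
Neither stopping condition holds at $\tau$, so $\tau=2T$.

**Step 3: small arms rarely meet.** For each small arm $i$, draw in advance the sequence $\xi_i=(\xi_{i,1},\xi_{i,2},\dots)$ of its results against arm 1 after time $\sigma$. Let $\xi$ be the collection of these sequences and $\mathcal F_\sigma$ the history up to $\sigma$. We claim that
$$
\Pr(\mathcal G,\ Q\ge1\mid\mathcal F_\sigma,\xi)\lesssim1/T. \tag{9}
$$
We condition on $\mathcal F_\sigma$ and $\xi$ throughout this step.

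The *state* of a small arm consists of $S_i$, $F_i$ and its position in $\xi_i$. The arm *rings* in a round if one of its $m$ samples is at least $-\rho$. On $\mathcal G$, its state changes only when it rings.

While its state is fixed, the arm's sample vectors are i.i.d. We can therefore generate them from independent uniform variables $(U_{i,k},U'_{i,k})_{k\ge1}$. Given the state after ring $k-1$, the variable $U_{i,k}$ generates the geometric waiting time until ring $k$, and $U'_{i,k}$ generates the samples at that ring. All other samples use separate randomness. If a small arm ever changes state without ringing, $\mathcal G$ has failed, and we continue with fresh randomness.

Call a ring of arm $i$ *faulty* if a sample of $i$ lies in $[-\rho,\rho]$, or if some large arm has a larger sample than arm 1 in some slot. By Lemma 7(d) and (6), a ring in $(\sigma,\tau]$ is faulty with conditional probability $\lesssim T^{-1/800}$. Put $k_0=\lceil2\ell^{10}\rceil$. Except with probability
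$$
K\big(k_0\ell^CT^{-1/800}\big)^{1600}\lesssim T^{-2},
$$
each small arm has fewer than 1600 faulty rings among its first $k_0$ rings in $(\sigma,\tau]$. Call this event $\mathcal H$.

Suppose $\mathcal G$ holds, arm $i$ is the only small arm to ring, and the ring is not faulty. Then arm $i$ takes exactly the slots where $\phi_i>0$, and arm 1 takes the rest. We call the resulting change of state the *clean update*. It is determined by the old state, the samples of $i$ and $\xi_i$, and in this situation it increases $N_i$.

A *scenario* for arm $i$ specifies at most 1600 indices $k\le k_0$, together with a state increment in $\{0,\dots,m^2\}^3$ for each. There are $\lesssim1$ scenarios. For each scenario, simulate $k_0$ rings from time $\sigma$ using $(U_i,U_i',\xi_i)$. Apply the specified increments at the specified rings and the clean update at all others. Let $A_i$ be the set of all ring times in all scenarios.

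The sets $A_i$ are independent, and $|A_i|\lesssim1$. We can write $A_i=G_i+A_i'$, where $G_i$ is the first waiting time and $A_i'$ does not depend on $U_{i,1}$. By (5), each value of $G_i$ has probability $\lesssim1/T$. For $j\ne i$, conditioning on $A_i'$ and $A_j$ gives
$$
\Pr(A_i\cap A_j\ne\emptyset)\lesssim1/T .
$$

Now suppose that $\mathcal G$ and $\mathcal H$ hold and $Q\ge1$. Consider the first round in $(\sigma,\tau]$ in which two small arms $i$ and $j$ ring together. Each earlier non-faulty ring was clean and increased the arm's count. So each of the two arms has rung at most $\ell^{10}+1600<k_0$ times before, and has followed one of its scenarios. This round therefore belongs to $A_i\cap A_j$. A union bound over pairs proves (9).

**Step 4: crowding needs a further unlikely event.** By (5) and Lemma 7(c), a small arm has $D_i<0$ and $D_i^2/N_i\ge\frac15\log T$ at time $\sigma$. Define
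$$
\lambda_i=\Delta|\hat\mu_i(\sigma)|\le\Delta,\qquad Y_i(t)=\lambda_iD_i(t)+\tfrac12\lambda_i^2N_i(t).
$$
Then $Y_i(\sigma)\le-\frac3{20}\Delta\log T$. At all times, Lemma 7(a) gives
$$
\Pr(\phi_i>0)\le\exp\Big(\min_{\lambda\ge0}\big(\lambda D_i+\tfrac12\lambda^2N_i\big)\Big)\le e^{Y_i}.
$$

Let $\mathcal L$ be the event that $\sum_{r\le k}(\lambda_i\xi_{i,r}+\lambda_i^2/2)\ge\frac\Delta{20}\log T$ for some small arm $i$ and some $k$. The exponential of this sum is a supermartingale, by Hoeffding's lemma. Hence $\Pr(\mathcal L\mid\mathcal F_\sigma)\le KT^{-\Delta/20}$. Since $\mathcal L$ is determined by $\mathcal F_\sigma$ and $\xi$, (9) gives
$$
\Pr(\mathcal G,\ \mathcal L,\ Q\ge1)\lesssim T^{-1-\Delta/20}. \tag{10}
$$

A duel that is not against arm 1 raises $Y_i$ by at most $2\Delta$. Put $J=\log T/(40m^2)$. On $\mathcal G\cap\mathcal L^c$, consider a time in $[\sigma,\tau)$ by which at most $J$ of the rounds counted by $X$ have occurred. Every small arm then has $Y_i\le-\frac\Delta{20}\log T$. By (4), (6) and Lemma 7(d),
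$$
1-p_1\le3KT^{-\Delta/800}. \tag{11}
$$

Given that a round contains a small arm, it is crowded with probability at most $m^2(1-p_1)$. At most $2K\ell^{10}$ rounds in $(\sigma,\tau]$ contain a small arm. Take a union bound over the choice of $j$ of them that start under (11) and are crowded. This gives
$$
\Pr(\mathcal G,\ \mathcal L^c,\ X\ge j)\le\big(\ell^{11}T^{-\Delta/800}\big)^j,\qquad1\le j\le\lceil J\rceil. \tag{12}
$$

**Step 5: conclusion.** We first show that $\Pr(\mathcal G,\ Q>\ell)\lesssim T^{-1-\gamma}$. If $T^\gamma\le\ell^{11}$, this follows from (9). Otherwise $\log T\ge1/\gamma$, and (12) with $j=\lceil J\rceil\le\ell$ is at most $T^{-\Delta J/1600}\le T^{-2}$. Adding (10) proves the claim.

By Steps 1 and 2, $\sigma$ exists and $\tau=2T$ except with probability $\lesssim T^{-1-\gamma}$. The exceptional event contributes $\lesssim T^{-\gamma}$ to $\mathbb E[W(2T)-W(T)]$.

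It remains to count the crowded rounds in $(\sigma,\tau]$. Since $X\lesssim1$, the bound on $\Pr(\mathcal L)$ and (12) with $j=1$ give $\mathbb E[X]\lesssim T^{-\Delta/800}$. Every other crowded round has two slots holding large arms. The expected number of those rounds is at most
$$
m^2\,\mathbb E\sum_{\sigma\le t<\tau}p_{\rm la}(t)^2\le m^2\beta\,\mathbb E[n(2T)].
$$
This proves the lemma. ∎

### A.4 Theorem 3

Let $T=2^kT_0$, and sum Lemma 2 over the blocks starting at $T_0,2T_0,\dots,T$. For $C_0$ large enough, the corresponding values of $m^4\beta$ sum to at most $\frac12$. With (1), this gives
$$
\mathbb E[n(2T)]\le\mathbb E[V(2T)]+m^2T_0+\ell^C+\tfrac12\mathbb E[n(2T)] .
$$
By Lemma 8 and Jensen's inequality, $\mathbb E[V(2T)]\lesssim1+\sqrt{\mathbb E[n(2T)]}$. Hence $\mathbb E[n(2T)]\lesssim1$.

Substituting this into Lemma 2 gives $\mathbb E[W(2T)-W(T)]\lesssim T^{-\gamma}$. Therefore
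$$
\mathbb E[W(\infty)]\le T_0+(Km/\Delta)^C\sum_{k\ge0}(k+1)^C2^{-\gamma k}.
$$
The series is bounded by a fixed power of $1/\gamma$, which proves the theorem. ∎

### A.5 Theorem 4

Write $W=W(\infty)$. Let $M_i(t)$ count the rounds in which arm $i$ holds one slot and arm 1 holds the others. Then
$$
R_T\le mW+\sum_{i\ne1}\Delta_iM_i(T).
$$

Fix $i\neq1$ and put
$$
\zeta=(\epsilon\Delta^2/5)^2,\qquad v=P_{i1}+2\zeta,\qquad y=\tfrac12-\zeta>v.
$$
Binary entropy changes by at most $2\sqrt x$ over a distance $x$, and $\mathrm{kl}(P_{i1},\frac12)\ge2\Delta^2$. It follows that
$$
\mathrm{kl}(v,y)\ge\mathrm{kl}(P_{i1},\tfrac12)-5\sqrt\zeta\ge\frac{\mathrm{kl}(P_{i1},\frac12)}{1+\epsilon}. \tag{13}
$$

The results of arm $i$ against arm 1 form an i.i.d. sequence. Let $B_i$ be the largest $k$ for which its first $k$ terms contain more than $(P_{i1}+\zeta)k$ wins, or zero if there is none. Hoeffding's inequality gives $\mathbb E[B_i]\le\sum_kke^{-2\zeta^2k}\le\zeta^{-4}$.

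Arm $i$ has at most $m^2W$ other wins. Consequently, once
$$
M_i>\frac{\log T}{(m-1)\,\mathrm{kl}(v,y)}+B_i+\frac{m^2W}\zeta,
$$
we have $S_i\le vN_i$ and $N_i\ge\log T/\mathrm{kl}(v,y)$. At any state with these two properties, Lemma 7(a) gives $\Pr(\theta_i>y)\le1/T$. Arm $i$ takes a slot only if $\theta_i>y$ or $\theta_1\le y$. Writing $\phi_1(t)$ for a sample from the state at time $t$, we obtain
$$
\mathbb E[M_i(T)]\le\frac{\log T}{(m-1)\,\mathrm{kl}(v,y)}+\zeta^{-4}+\frac{m^2\,\mathbb E[W]}\zeta+1+m+m\sum_{t\ge0}\Pr(\phi_1(t)\le-2\zeta).
$$

For $t\ge(Km/(\epsilon\Delta))^C$, apply Lemmas 1 and 8 with horizon $t$. Except with probability $\ell^Ct^{-1-2\Delta^2}$, we have $N_1\ge t/\ell^a$ and $\hat\mu_1\ge-\zeta$. In that case $\phi_1\le-2\zeta$ has conditional probability at most $e^{-N_1\zeta^2/2}\le t^{-2}$.

The series $\sum_t(\log t)^Ct^{-1-2\Delta^2}$ is bounded by a fixed power of $1/\Delta$. So the last sum in the bound on $\mathbb E[M_i(T)]$ is polynomial in $Km/(\epsilon\Delta)$. Theorem 3 and (13) complete the proof. ∎

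### A.6 Theorem 5

Fix $i\ne1$ and $\zeta\in(0,\frac12)$. Define $P'$ by $P'_{ij}=1-P'_{ji}=\max\{P_{ij},\frac12+\zeta\}$ for $j\ne i$, leaving the other entries unchanged. Arm $i$ is the Condorcet winner of $P'$.

Let $Z_i$ be the number of slots given to arm $i$ in $T$ rounds. Each such slot takes part in $m-1$ duels. By the chain rule, the divergence between the laws of the history under $P$ and $P'$ satisfies
$$
\mathrm{KL}\le(m-1)\,\mathbb E_P[Z_i]\;\mathrm{kl}\big(\min_jP_{ij},\tfrac12+\zeta\big).
$$

Let $A=\{Z_i>mT/2\}$. Consistency and Markov's inequality give $\Pr_P(A)+\Pr_{P'}(A^c)=o(T^{b-1})$ for every $b>0$. By the Bretagnolle–Huber inequality, this sum is at least $\frac12e^{-\mathrm{KL}}$. Hence $\liminf\mathrm{KL}/\log T\ge1$. Let $\zeta\to0$ and use $\mathbb E[R_T]=\sum_i\Delta_i\mathbb E[Z_i]$. ∎

### A.7 Theorem 6

Constants in this proof may depend on $\eta$ and $\Delta$. Choose $\Delta$ so small that
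$$
\frac{\log(\frac12-\Delta)}{\eta\log(\frac12+\Delta)}<1-b,
$$
and let $k$ be the least integer with $(\frac12+\Delta)^{\eta k}\le1/T$. Let $\mathcal B$ be the event that arm 1 appears in at most $k$ of the first $T$ rounds and loses to arm 2 each time. On $\mathcal B$ we have $R_T\ge\Delta T$.

Consider a history of $t$ rounds that is compatible with $\mathcal B$ and contains $j$ such losses. Then $\theta_1\sim\mathrm{Beta}(1,1+\eta j)$, which is stochastically smaller than a uniform variable. The variable $\theta_2$ has mean at least $\frac12$, and its parameters sum to at least $t$.

A $\mathrm{Beta}(x,x')$ variable is sub-Gaussian with variance proxy $1/(4(x+x'+1))$ [Marchal and Arbel, 2017]. Comparing $\theta_1$ and $\theta_2$ with $\frac12-\Delta$, we get
$$
p_1\le\min\Big\{\tfrac12,\ (\tfrac12+\Delta)^{\eta j}+e^{-2\Delta^2t}\Big\}.
$$
Let $\bar p_j$ be the right-hand side at $t=j$. Then $p_1\le\bar p_j\le\frac12$ and $\sum_j\bar p_j<\infty$.

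Given that arm 1 appears, it holds exactly one slot with probability $2(1-p_1)/(2-p_1)\ge1-p_1$. So its appearance number $j+1$ is a loss to arm 2 with conditional probability at least $(1-\bar p_j)(\frac12-\Delta)$. After $k$ losses, it stays absent until round $T$ with probability at least
$$
\prod_{t<T}\Big(1-\min\big\{\tfrac12,\ \tfrac1T+e^{-2\Delta^2t}\big\}\Big)^2\ge c .
$$
Thus $\Pr(\mathcal B)\ge c(\frac12-\Delta)^k=\Omega(T^{b-1})$, and $\mathbb E[R_T]=\Omega(T^b)$. ∎
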